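# Unbiased risk estimates for hard-threshold denoising via translation invariant wavelet transforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hard-thresholding of orthogonal wavelet coefficients is discontinuous in the data, and its risk has no unbiased estimate. We ask whether averaging over shifts repairs this. We consider the periodic white noise model, a real compactly supported orthogonal wavelet, finitely many levels with fixed positive thresholds, and the average over all real shifts. The risk is taken up to the usual constant $\|f\|^2$. We prove that an unbiased risk estimate exists if and only if the Sobolev exponent of the wavelet is different from 1, and that its variance is finite if and only if this exponent is less than 1. Consequently, every Daubechies wavelet admits an unbiased risk estimate except the one with two vanishing moments. For that wavelet no distribution of the shifts admits one.

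## 1 Introduction

Wavelet denoising requires the choice of a thresholding rule and of a threshold. For soft-thresholding, Donoho and Johnstone [10] based the choice of the threshold on Stein's unbiased risk estimate [19]. Hard-thresholding has no such estimate, because the jumps of the rule add to the risk an integral over hyperplanes in the sample space. This term is analyzed in [15, 20], and a biased but consistent estimate of it is given in [8]. Work on Stein's estimate for redundant transforms, such as [9], excludes hard-thresholding for the same reason.

Yet hard-thresholding performs very well once it is averaged over the shifts of the wavelet basis [6]. Berkner and Wells [3] expressed the average over all real shifts through autocorrelation functions, and identified these functions as the covariances of the redundant coefficients. They studied the smoothness in space of the soft-threshold estimate, and noted that their technique does not reach hard-thresholding. Their objects suggest a different question. Does the average over shifts also smooth the dependence on the *data*, so that hard-thresholding acquires an unbiased risk estimate? If so, for which wavelets?

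We answer this for all real compactly supported orthogonal wavelet systems, in the periodic white noise model with finitely many levels and fixed positive thresholds. For the uniform average over all real shifts, the answer depends only on the Sobolev exponent $s$ of the wavelet. Here $D$ denotes the number of vanishing moments.

| Sobolev exponent | Daubechies wavelets | Unbiased risk estimate |
|---|---|---|
| $s<1$ | $D=1$ (Haar) | exists, with finite variance |
| $s=1$ | $D=2$ | does not exist |
| $s>1$ | $D\ge3$ | exists, with infinite variance |

The estimate is unique when it exists. The negative statements concern all measurable functions of the data.

The closest earlier work is that of Privault and Réveillac [17]. They threshold the path of a Gaussian process pointwise and express the jump term by its local time. Our formula uses this idea. We show in addition that local times are *necessary* for an unbiased estimate, and we decide for every wavelet whether they exist.

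The second moment method for local times goes back to Berman [4]; see also [12]. Lifshits [14] found almost smooth stationary Gaussian processes without local times, and there are deterministic analogues in [1, 5]. The case $s=1$ is an instance of that phenomenon, for which we give a direct proof valid for every distribution of the shifts. To our knowledge, neither the question nor the classification above has appeared before.

The paper is organized as follows. Section 2 describes the autocorrelation function of a wavelet, and Section 3 introduces the stochastic model. Section 4 reduces the problem to occupation measures of the redundant coefficients. Section 5 treats the exponent $s=1$. In Section 6 we prove the classification and bound the error of the risk estimate for $s<1$. Section 7 contains concluding remarks.

## 2 Orthogonal wavelet systems and their autocorrelation functions

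Throughout, $\phi$ is a scaling function with a real finite filter and orthonormal integer translates, and $\psi$ is the associated wavelet. The symbol $m_0$ of the filter is normalized by $m_0(0)=1$. We write
$$|m_0(\xi)|^2=\cos^{2D}(\xi/2)\,w(\xi),\qquad w(\pi)\ne0,$$
with a trigonometric polynomial $w\ge0$. Then $D\ge1$, the moments of $\psi$ of order less than $D$ vanish, and the moment of order $D$ does not. We use the identities
$$|m_0(\xi)|^2+|m_0(\xi+\pi)|^2=1,\qquad \sum_k|\hat\phi(\xi+2\pi k)|^2=1. \tag{1}$$
We also use Cohen's criterion: $\{0\}$ is the only cycle of $\xi\mapsto2\xi$ modulo $2\pi$ on which $|m_0|=1$. For these facts see [7, Chapter 6].

The Sobolev exponent is $s=\sup\{r:\psi\in H^r(\mathbb R)\}$. The autocorrelation function is
$$\Psi(x)=\int\psi(y)\psi(y+x)\,dy=\int\cos(x\xi)\,\Lambda(d\xi),\qquad \Lambda(d\xi)=\frac{|\hat\psi(\xi)|^2}{2\pi}\,d\xi .$$
On $2\pi$-periodic functions we define the transfer operator
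$$Tv(2\zeta)=w(\zeta)v(\zeta)+w(\zeta+\pi)v(\zeta+\pi).$$
The computation of $s$ from $T$ is due to Eirola [11] and Villemoes [21]. We need a two-sided version without logarithmic factors, and include a proof.

**Lemma 2.1** *We have $s=D-\frac12\log_2\lambda>0$ for a number $\lambda$ with $1<\min T1\le\lambda\le\max T1$. Moreover, there is $A>1$ such that*
$$\Lambda\{R<|\xi|\le AR\}\asymp R^{-2s}\qquad\text{for } R\ge1. \tag{2}$$
*In particular, $\psi\notin H^s(\mathbb R)$.*

**Proof:** The operator $T$ preserves the cone of nonnegative trigonometric polynomials of degree at most $\deg w$. By the Perron–Frobenius theorem for cones, this cone contains some $v\neq0$ with $Tv=\lambda v$.

We claim that the finite set $\mathcal Z$ of zeros of $v$ modulo $2\pi$ is empty. If $\xi\in\mathcal Z$, then $wv$ vanishes at both preimages of $\xi$ under doubling. By (1), $w$ does not vanish at both. Hence every point of $\mathcal Z$ has a preimage in $\mathcal Z$. By counting it has exactly one, and doubling permutes $\mathcal Z$. For $\zeta\in\mathcal Z$ we therefore have $\zeta+\pi\notin\mathcal Z$, and so $w(\zeta+\pi)=0$. Thus $0\notin\mathcal Z$ and $|m_0|=1$ on $\mathcal Z$. Cohen's criterion proves the claim.

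Comparison with $v$ now gives $T^ng\asymp\lambda^n$ whenever $g$ lies between two positive constants. Hence $\min T1\le\lambda\le\max T1$. From (1) and $w(\pi)>0$ we get $T1>1$ everywhere.

Put $G(\zeta)=\prod_{k\ge1}w(2^{-k}\zeta)$. Then $G\ge|\hat\phi|^2$ and
$$\zeta^{2D}|\hat\psi(2\zeta)|^2=q(\zeta)G(\zeta),\qquad q(\zeta)=|m_0(\zeta+\pi)|^2\,(2\sin(\zeta/2))^{2D}.$$
By (1) and Dini's theorem, there is $K$ such that $G_K(\zeta)=\sum_{|k|\le K}G(\zeta+2\pi k)\ge1/2$ on $[-\pi,\pi)$. Extend $G_K$ periodically. Using $G(\zeta)=G(2^{-n}\zeta)\prod_{k=1}^nw(2^{-k}\zeta)$ and periodicity, we obtain
$$\int_{|\zeta|\le2^n(2K+1)\pi}qG\,d\zeta=\int_{-\pi}^{\pi}q\,T^nG_K\,d\zeta\asymp\lambda^n .$$
Therefore $M(R)=\int_{|\xi|\le R}\xi^{2D}d\Lambda\asymp R^{\log_2\lambda}$ for $R\geq1$. Since $\lambda>1$, the difference $M(AR)-M(R)$ has the same order when $A$ is large. This is (2) with $D-\frac12\log_2\lambda$ in place of $s$. Summing over annuli shows that this number is the Sobolev exponent and that $\psi\notin H^s$. It is positive because $\Lambda$ is finite. $\square$

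**Lemma 2.2** *For the Daubechies wavelets, $s=1/2$ if $D=1$, $s=1$ if $D=2$, and $s>1$ if $D\ge3$.*

**Proof:** Here $w(\zeta)=P(y)$ with $y=\sin^2(\zeta/2)$ and $P(y)=\sum_{k=0}^{D-1}\binom{D-1+k}{k}y^k$. So $T1(2\zeta)=P(y)+P(1-y)$. This equals $2$ for $D=1$ and $4$ for $D=2$. For $D\ge3$, convexity gives
$$\lambda\le P(0)+P(1)=1+\binom{2D-1}{D}<\sum_{k=D}^{2D-1}\binom{2D-1}{k}=4^{D-1}.\qquad\square$$

Splitting $1-\Psi(x)=\int(1-\cos x\xi)\,d\Lambda$ at $|\xi|=1/|x|$, we see from (2) that $\Psi$ is Hölder continuous at $0$ and that, for $|x|\le1$,
$$1-\Psi(x)\asymp|x|^{2s}\quad\text{if } s<1,\qquad 1-\Psi(x)\le Cx^2\quad\text{if } s>1. \tag{3}$$
Since $\Lambda$ has a density, $|\Psi(x)|<1$ for $x\ne0$. Since $\Psi$ is continuous with compact support, $\inf\Psi>-1$.

## 3 The stochastic model

Let $\mathbb T=\mathbb R/\mathbb Z$ with distance $|x-y|$, and let $L^2$ be the real space $L^2(\mathbb T)$. We observe
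$$Y(g)=\langle f,g\rangle+W(g),\qquad g\in L^2,$$
where $f\in L^2$ is unknown and $W$ is standard Gaussian white noise. A known noise level is reduced to 1 by scaling. The letter $Z$ denotes a standard normal variable and $p$ its density.

We identify $Y$ with its sequence of coefficients $y_k=Y(e_k)$ in the real trigonometric basis, and define $Y(g)$ by the series $\sum_k\langle g,e_k\rangle y_k$. The law $P_f$ of $Y$ has the density
$$\mathcal E_f=\exp\big(Y(f)-\|f\|^2/2\big)$$
with respect to $P_0$. Hence "almost surely" means the same for all $f$.

We use the following *completeness* property. Two finite measures that give the same finite integral to $\mathcal E_f$ for every trigonometric polynomial $f$ are equal. Indeed, their finite-dimensional marginals have the same Laplace transforms. In particular, a statistic is determined almost surely by its expectations under the laws $P_f$.

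For $x\in\mathbb T$, let $\psi_{j,x}$ be the periodization of $2^{j/2}\psi(2^j(\cdot-x))$, and define $\phi_{j,x}$ likewise. We fix levels $j_0\le j\le J<\infty$, with $j_0$ so large that these functions are supported in arcs of length $1/4$. The redundant coefficients and their means are
$$Y_j(x)=Y(\psi_{j,x}),\qquad\theta_j(x)=\langle f,\psi_{j,x}\rangle .$$
As in [3, Lemma 6.2], the covariance of $Y_j(x)$ and $Y_j(y)$ is
$$\rho_j(x,y)=\Psi(2^j|x-y|).$$
By Kolmogorov's continuity criterion and the Itô–Nisio theorem, the series for $Y_j$ converge uniformly almost surely. We restrict the sample space to the linear space on which they do. Then $Y_j$ is continuous, and replacing $Y$ by $Y+g$ with $g\in L^2$ adds $\langle g,\psi_{j,x}\rangle$ to $Y_j(x)$ for every $x$.

Fix thresholds $t_j>0$ and put $\eta_j(y)=y\,1_{\{|y|>t_j\}}$. Let $\hat f^h$ be the hard-threshold estimate in the orthonormal wavelet basis shifted by $h$. We average it with respect to a probability measure $\mu$ on $\mathbb T$. If $\mu_j$ is the sum of the $2^j$ translates of $\mu$ by multiples of $2^{-j}$, then
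$$\hat f=\int\hat f^h\mu(dh)=\int Y(\phi_{j_0,x})\,\phi_{j_0,x}\,\mu_{j_0}(dx)+\sum_{j=j_0}^J\int\eta_j(Y_j(x))\,\psi_{j,x}\,\mu_j(dx).$$
The *translation invariant estimate* corresponds to uniform $\mu$, for which $\mu_j(dx)=2^jdx$.

The risk is $R(f)=E_f\|\hat f-f\|^2$. As usual in this model, we remove the term $\|f\|^2$, which is common to all estimators. An *unbiased risk estimate* is a measurable function $U$ of the data such that
$$E_f|U|<\infty\quad\text{and}\quad E_fU=R(f)-\|f\|^2\qquad\text{for all } f\in L^2 .$$
By completeness there is at most one, up to null sets.

Integration by parts gives
$$E[Z\eta_j(\theta+Z)]=P\{|\theta+Z|>t_j\}+t_j\,p(t_j-\theta)+t_j\,p(-t_j-\theta). \tag{4}$$
Applying this to $E_f\langle\hat f,f\rangle$, we find
$$R(f)-\|f\|^2=E_fU_0+2\sum_jt_j\sum_\pm\int p(\pm t_j-\theta_j(x))\,\mu_j(dx), \tag{5}$$
where
$$U_0=\|\hat f\|^2-2\int\big(Y(\phi_{j_0,x})^2-1\big)\,\mu_{j_0}(dx)-2\sum_j\int(Y_j^2-1)\,1_{\{|Y_j|>t_j\}}\,d\mu_j .$$
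The statistic $U_0$ has moments of all orders. The problem is therefore to estimate the last term of (5).

## 4 Unbiased risk estimates and occupation measures

### 4.1 Existence

The *occupation measure* at level $j$ is $O_j(B)=\mu_j\{x:Y_j(x)\in B\}$. We put
$$\ell_{j,\varepsilon}(u)=\frac1{2\varepsilon}\,O_j\big((u-\varepsilon,u+\varepsilon)\big),$$
where $\varepsilon$ tends to zero through the values $1/n$.

A density of $O_j$ is defined only for almost every $u$, whereas (5) involves the specific values $\pm t_j$. The moments of $\psi$ allow us to pass from one value to another. Divide $\mathbb T$ into four half-open arcs $I$ of length $1/4$. For each $j$ and $I$ there is $g\in L^2$ with
$$\langle g,\psi_{j,x}\rangle=1\qquad\text{for all }x\in I. \tag{6}$$
Indeed, the supports of these wavelets lie in one arc of length $1/2$, on which we take for $g$ a suitable multiple of the monomial of degree $D$.

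**Theorem 4.1** *An unbiased risk estimate exists if and only if every $O_j$, $j_0\le j\le J$, is almost surely absolutely continuous. In that case, for every $u$ there is a statistic $\ell_j(u)$ to which $\ell_{j,\varepsilon}(u)$ converges in $L^1(P_f)$ for all $f$, and the estimate is*
$$U=U_0+2\sum_{j=j_0}^Jt_j\big(\ell_j(t_j)+\ell_j(-t_j)\big). \tag{7}$$

**Proof:** Fix $j$, $I$ and $g$ as in (6). A superscript $I$ means that $\mu_j$ is restricted to $I$.

1. *Sufficiency.* Put $\ell(u;Y)=\liminf_{\varepsilon\to0}\ell^I_{j,\varepsilon}(u)$. This function is jointly measurable, and by Lebesgue's differentiation theorem it is almost surely a density of $O_j^I$. By (6), $\ell(u+a;Y+ag)=\ell(u;Y)$ for all real $a$. Hence
$$E_f\ell(u)=E_{f+ag}\,\ell(u+a)=E_f[\ell(u+a)Q(a)],\qquad Q(a)=e^{aW(g)-a^2\|g\|^2/2},$$
where $W=Y-f$. We integrate over $a\in[0,1]$ and use the density property for each path. This gives
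$$E_f\ell(u)=\int_IE_f\big[1_{[0,1]}(Y_j(x)-u)\,Q(Y_j(x)-u)\big]\,\mu_j(dx).$$

   Fix $x\in I$, and put $Z=W(\psi_{j,x})$ and $b=u-\theta_j(x)$. By (6), $W(g)-Z$ is independent of $Z$ and has variance $\|g\|^2-1$. So the inner expectation equals
$$\int_0^1p(a+b)\,e^{a(a+b)-a^2/2}\,da=p(b).$$
Thus
$$E_f\ell(u)=\int_Ip(u-\theta_j)\,d\mu_j=\lim_{\varepsilon\to0}E_f\ell^I_{j,\varepsilon}(u).$$
A sequence of nonnegative variables whose means converge to the finite mean of its lower limit converges in $L^1$. Summing over the four arcs gives $\ell_j(u)$ with
$$E_f\ell_j(u)=\int p(u-\theta_j(x))\,\mu_j(dx). \tag{8}$$
By (5), the statistic (7) is unbiased.

2. *Necessity.* Let $P^{x,u}$ be the law of $Y+(u-Y_j(x))\psi_{j,x}$ under $P_0$, and put
$$\nu_{j,u}^I=p(u)\int_IP^{x,u}\,\mu_j(dx).$$
Under $P^{x,u}$, the series for $Y(f)$ converges to a normal variable with mean $u\theta_j(x)$ and variance $\|f\|^2-\theta_j(x)^2$. Hence
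$$\int\mathcal E_f\,d\nu^I_{j,u}=\int_Ip(u-\theta_j)\,d\mu_j\qquad\text{for all }f\in L^2. \tag{9}$$
If $U$ is unbiased, then (5), (9) and completeness give
$$(U-U_0)^+P_0=(U-U_0)^-P_0+2\sum_{j,I,\pm}t_j\,\nu^I_{j,\pm t_j}.$$
All these measures are positive. Therefore $\nu^I_{j,t_j}$ has a density $L$ with respect to $P_0$.

   Define $L_u(Y)=L(Y+(t_j-u)g)$. By (6) and (9), $E_fL_u=\int_Ip(u-\theta_j)\,d\mu_j$. For an interval $B$, the statistics $\int_BL_u\,du$ and $O_j^I(B)$ thus have the same expectation under every $P_f$. By completeness they agree almost surely, simultaneously for all intervals with rational endpoints. So $O_j^I$ is almost surely absolutely continuous. $\square$

**Remark:** If $\mu$ has an atom, then so does $O_j$. Hence no average over finitely or countably many shifts has an unbiased risk estimate.

### 4.2 Variance

Put
$$\mathcal I_j=\iint\big(1-\rho_j(x,y)^2\big)^{-1/2}\mu_j(dx)\,\mu_j(dy).$$

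**Theorem 4.2** *If all $\mathcal I_j$ are finite, then the unbiased risk estimate exists. For every $f$ it has finite variance, and $\ell_{j,\varepsilon}(u)\to\ell_j(u)$ in $L^2(P_f)$. If some $\mathcal I_j$ is infinite and the estimate exists, then its variance is infinite for every $f$.*

**Proof:** The density of two standard normal variables with correlation $\rho$ is
$$p_\rho(a,b)=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{(a+b)^2}{4(1+\rho)}-\frac{(a-b)^2}{4(1-\rho)}\Big). \tag{10}$$
If $\mathcal I_j<\infty$, dominated convergence gives, as $\varepsilon,\varepsilon'\to0$,
$$E_f[\ell_{j,\varepsilon}(u)\ell_{j,\varepsilon'}(u)]\to\iint p_{\rho_j(x,y)}\big(u-\theta_j(x),u-\theta_j(y)\big)\,\mu_j(dx)\mu_j(dy).$$
So $\ell_{j,\varepsilon}(u)$ is a Cauchy sequence in $L^2(P_f)$. Its limit does not depend on $f$, since the laws are equivalent, and it satisfies (8). This proves the first assertion.

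Conversely, suppose that $U\in L^2(P_f)$ for one $f$, and fix $j$. By (7), $\ell=\ell_j(t_j)$ belongs to $L^2(P_f)$. Let $\Pi_n$ be the projection onto the span of $e_0,\dots,e_n$. Put $b(x)=t_j-\theta_j(x)$, $\tau_n(x)=\|\psi_{j,x}-\Pi_n\psi_{j,x}\|>0$, and
$$\ell^{(n)}=\int\frac1{\tau_n(x)}\,p\Big(\frac{b(x)-(Y-f)(\Pi_n\psi_{j,x})}{\tau_n(x)}\Big)\,\mu_j(dx).$$
For $g$ in the range of $\Pi_n$, Gaussian convolution and (8) give
$$E_{f+g}\,\ell^{(n)}=\int p\big(b(x)-\langle g,\psi_{j,x}\rangle\big)\,\mu_j(dx)=E_{f+g}\,\ell .$$
By uniqueness of Laplace transforms, $\ell^{(n)}=E_f[\ell\mid y_0,\dots,y_n]$. With $r_n(x,y)=\langle\Pi_n\psi_{j,x},\Pi_n\psi_{j,y}\rangle$ it follows that
$$E_f\ell^2\ge E_f(\ell^{(n)})^2=\iint p_{r_n(x,y)}(b(x),b(y))\,\mu_j(dx)\mu_j(dy).$$

Now $r_n\to\rho_j$, the function $b$ is bounded, and
$$(b(x)-b(y))^2\le2\big(1-\rho_j(x,y)\big)\|f\|^2 .$$
By (10), the lower limit of the integrand is at least $c(1-\rho_j^2)^{-1/2}$ on $\{\rho_j\ge0\}$, including the diagonal. By Fatou's lemma, this set contributes a finite amount to $\mathcal I_j$. So does its complement, because $\inf\Psi>-1$. $\square$

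## 5 Wavelets with Sobolev exponent one

For a continuous function $F$ we put
$$\operatorname{lip}F(x)=\liminf_{r\to0}\ \frac1r\sup_{|y-x|\le r}|F(y)-F(x)| .$$
We use two classical results.

- *Šidák's inequality* [18]. For centered jointly Gaussian variables $G_i$ and numbers $c_i>0$, we have $P\{|G_i|\le c_i\text{ for all }i\}\ge\prod_iP\{|G_i|\le c_i\}$. The countable case follows from the finite one.
- *The Kochen–Stone lemma* [13]. If $\sum_nP(F_n)=\infty$, then infinitely many of the events $F_n$ occur with probability at least
$$\limsup_{M\to\infty}\ \Big(\sum_{n\le M}P(F_n)\Big)^2\Big/\sum_{n,m\le M}P(F_n\cap F_m).$$

**Lemma 5.1** *Let $s=1$. For each $j$ and $x$, almost surely $\operatorname{lip}Y_j(x)=0$.*

**Proof:** We work under $P_0$. The process $X(y)=Y_j(x+2^{-j}y)$, $|y|\le1$, is centered with covariance $\Psi(y-y')$.

1. *Slopes at different scales.* Put $V(R)=\int_{|\xi|\le R}\xi^2d\Lambda$. By (2), for $R\ge1$,
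$$V(AR)-V(R)\asymp1,\qquad\int_{|\xi|\le R}\xi^4d\Lambda\le CR^2,\qquad\int_{|\xi|>R}|\xi|\,d\Lambda\le\frac CR. \tag{11}$$
Let $S(h)=(X(h)-X(-h))/(2h)$. For $0<k\le h\le1$,
$$E[S(h)S(k)]=\int\frac{\sin h\xi\,\sin k\xi}{hk}\,d\Lambda=V(1/h)+O(1). \tag{12}$$
This follows from (11), because the integrand is $\xi^2+O(h^2\xi^4)$ for $|\xi|\le1/h$ and is bounded by $|\xi|/h$ elsewhere.

   Let $N$ be an integer, and put $h_n=A^{-Nn}$, $S_n=S(h_n)$ and $V_n=V(1/h_n)$. For $1\le n<m$ we have $V_n\asymp Nn$ and $V_m-V_n\asymp N(m-n)$, with constants independent of $N$. By (12), the covariance matrix of $(S_n,S_m)$ has determinant $V_n(V_m-V_n)+O(V_m+1)$. Fixing $N$ large enough, we obtain
$$\operatorname{Var}S_n\asymp n,\qquad\det\operatorname{Cov}(S_n,S_m)\ge c\,n(m-n). \tag{13}$$

2. *Flat pieces.* Fix $\kappa>0$. For $i\ge0$, divide $[-h_n,h_n]$ into $2^i$ intervals $[y-h,y+h]$ with $h=2^{-i}h_n$. To each of them attach the second difference $\Delta=X(y+h)-2X(y)+X(y-h)$. By (11),
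$$E\Delta^2=16\int\sin^4(h\xi/2)\,d\Lambda\le C_0^2h^2 .$$
Let $F_n$ be the event that $|S_n|\le\kappa$ and that, for every $i$, all $2^i$ differences satisfy $|\Delta|\le\kappa(i+1)2^{-i}h_n$. By Šidák's inequality,
$$P(F_n)\ge P\{|S_n|\le\kappa\}\prod_{i\ge0}P\{|Z|\le\kappa(i+1)/C_0\}^{2^i}\ge c_\kappa n^{-1/2}.$$
The product is positive because $\sum_i2^i\exp(-\kappa^2(i+1)^2/(2C_0^2))<\infty$.

   On $F_n$, successive midpoint interpolation shows that $X$ differs from its chord over $[-h_n,h_n]$ by at most $\frac12\sum_i\kappa(i+1)2^{-i}h_n=2\kappa h_n$. Hence
$$\sup_{|y|\le h_n}|X(y)-X(0)|\le5\kappa h_n\qquad\text{on }F_n.$$

3. *Recurrence.* Bounding the joint density of $(S_n,S_m)$ by means of (13), we get
$$P(F_n\cap F_m)\le C_\kappa\big(n(m-n)\big)^{-1/2}\qquad\text{for }n<m.$$
So $\sum_{n\le M}P(F_n)\ge c\sqrt M$ and $\sum_{n,m\le M}P(F_n\cap F_m)\le CM$. By the Kochen–Stone lemma, the event $F=\{\operatorname{lip}Y_j(x)\le5\kappa2^j\}$ has positive probability.

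4. *A zero-one law.* Let $g$ be a trigonometric polynomial with $\langle g',\psi_{j,x}\rangle=0$. Adding $g$ to $Y$ changes $Y_j$ by a smooth function whose derivative vanishes at $x$. So $F$ is invariant under this translation, and $P_g(F)=P_0(F)$.

   By Lemma 2.1, $\psi\notin H^1$. Hence the functional $g\mapsto\langle g',\psi_{j,x}\rangle$ is unbounded in the $L^2$ norm, and its kernel is dense in $L^2$. The map $f\mapsto P_f(F)$ is continuous, so it is constant. By completeness, the indicator of $F$ is almost surely constant. Thus $P_0(F)=1$. Letting $\kappa\to0$ along a sequence completes the proof. $\square$

**Theorem 5.1** *Let $s=1$. For every probability measure $\mu$ and every $j$, the measure $O_j$ is almost surely singular.*

**Proof:** By Lemma 5.1 and Fubini's theorem, the set $\Gamma=\{x:\operatorname{lip}Y_j(x)=0\}$ almost surely carries $\mu_j$. It suffices to show that $Y_j(\Gamma)$ is a Lebesgue null set.

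Fix $\kappa>0$. For each $x\in\Gamma$ choose $0<r_x<1/2$ such that $|Y_j(y)-Y_j(x)|\le\kappa r_x$ whenever $|y-x|\le r_x$. By the Vitali covering lemma, there are countably many $x_i\in\Gamma$ such that the arcs around $x_i$ of radius $r_{x_i}/5$ are disjoint, while those of radius $r_{x_i}$ cover $\Gamma$. The outer measure of $Y_j(\Gamma)$ is then at most $\sum_i2\kappa r_{x_i}\le5\kappa$. $\square$

## 6 Risk estimation for hard-thresholding of redundant wavelet coefficients

### 6.1 The classification

We now combine the preceding results.

**Theorem 6.1** *Consider the model of Section 3, with a real compactly supported orthogonal wavelet system of Sobolev exponent $s$, positive thresholds $t_{j_0},\dots,t_J$, and a shift distribution $\mu$.*

1. *If $s<1$, an unbiased risk estimate with finite variance exists if and only if*
$$\iint|x-y|^{-s}\,\mu(dx)\mu(dy)<\infty .$$
2. *If $s=1$, there is no unbiased risk estimate.*
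3. *If $s>1$, an unbiased risk estimate exists if and only if $\mu$ is absolutely continuous. Its variance is then infinite for every $f$.*

*Whenever the estimate exists, it is unique and is given by (7). For $s>1$ and uniform $\mu$, we have for every $u$, almost surely,*
$$\ell_j(u)=2^j\sum_{x:\,Y_j(x)=u}\frac1{|Y_j'(x)|}. \tag{14}$$

**Proof:**

1. By (3), $(1-\rho_j(x,y)^2)^{-1/2}\asymp|x-y|^{-s}$ for fixed $j$. The measure $\mu_j$ dominates $\mu$ and is a finite sum of translates of $\mu$. A finite sum of measures of finite Riesz energy has finite energy. So $\mathcal I_j<\infty$ is equivalent to the stated condition, and Theorem 4.2 applies.

2. This follows from Theorems 4.1 and 5.1.

3. Since $\int|\xi|^{2r}d\Lambda<\infty$ for some $r>1$, Kolmogorov's criterion applied to the mean square derivative shows that $Y_j$ is almost surely $C^1$. For each $x$, the variable $Y_j'(x)$ is normal with positive variance. By Fubini's theorem, the open set $\{Y_j'\ne0\}$ almost surely carries $\mu_j$. On each of its components $Y_j$ is a $C^1$ diffeomorphism onto an interval. Hence $O_j$ is absolutely continuous exactly when $\mu_j$ is, that is, exactly when $\mu$ is. Theorem 4.1 gives the statement on existence.

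   By (3), $\mathcal I_j\ge c\iint|x-y|^{-1}\mu(dx)\mu(dy)$. Dividing $\mathbb T$ into $n$ equal arcs shows that $(\mu\otimes\mu)\{|x-y|\le1/n\}\ge1/n$. Summing over $n$ gives $\mathcal I_j=\infty$, and Theorem 4.2 gives the statement on the variance.

It remains to prove (14). By Sard's theorem and Fubini's theorem, almost every $u$ is almost surely not a critical value of $Y_j$ on a given arc $I$. Translating $Y$ by multiples of the function $g$ from (6) extends this to every $u$, because the laws $P_f$ are equivalent. At a regular value the level set is finite, and $\ell_{j,\varepsilon}(u)$ converges to (14). $\square$

Together with Lemma 2.2 this answers the question from the introduction.

**Corollary 6.1** *In the model of Section 3, the translation invariant hard-threshold estimate has an unbiased risk estimate if and only if $s\ne1$. Among the Daubechies wavelets this excludes exactly $D=2$, and the variance is finite only for the Haar wavelet.*

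The following heuristic may help to interpret the result. The jump term in (5) measures how long the coefficients stay near the threshold, so it is governed by reciprocal slopes. For $s<1$ the slopes grow like a power as the scale decreases, and many steep crossings each contribute a little. For $s>1$ the slopes converge, and nearly tangential crossings in (14) make the variance infinite. For $s=1$, formula (12) shows that the slopes behave like a random walk in the scale. This walk keeps returning to zero, and each return compresses the occupation measure onto a smaller set.

### 6.2 Accuracy of the estimate

For $s<1$ the estimate also follows the actual loss. Let
$$\bar R(f)=\int_0^1E_f\|\hat f^h-f\|^2\,dh$$
be the mean risk of the orthogonal estimates, and put $t_*=\max_jt_j$.

**Theorem 6.2** *Let $s<1$ and let $\mu$ be uniform. Define $\Xi$ by*
$$U=\|\hat f-f\|^2-\|f\|^2-2W(f)+\Xi .$$
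*Then for every $f\in L^2$,*
$$E_f\Xi=0,\qquad E_f\Xi^2\le C(1+t_*)\,\bar R(f),$$
*where $C$ depends only on the wavelet system.*

The term $\|f\|^2+2W(f)$ cancels when two choices of thresholds are compared. At noise level $\sigma$ with thresholds $\sigma t_j$, the bound becomes $C(1+t_*)\sigma^2\bar R(f)$.

**Proof:** The first assertion is unbiasedness. For the second we use the inequality
$$E\,\delta(F)^2\le E\|F\|^2+E\|\nabla F\|_{HS}^2. \tag{15}$$
Here $F$ is a square integrable $L^2$-valued function of $W$ with square integrable Malliavin derivative $\nabla F$, and $\delta(F)$ is its Gaussian divergence [16, Proposition 1.3.1]. For its use in risk estimation see [2].

1. *Regularization.* For $\varepsilon<\min_jt_j$, let $\eta_{j,\varepsilon}$ be the odd Lipschitz function with
$$\eta_{j,\varepsilon}'(y)=1_{\{|y|>t_j\}}+\frac{t_j}{2\varepsilon}\sum_\pm1_{\{|y\mp t_j|<\varepsilon\}}.$$
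Let $\hat f_\varepsilon$ be the corresponding estimate and $F_\varepsilon=\hat f_\varepsilon-f$. Then
$$\begin{aligned}\delta(F_\varepsilon)={}&\int\big(Y(\phi_{j_0,x})W(\phi_{j_0,x})-1\big)\,\mu_{j_0}(dx)-W(f)\\&+\sum_j\int\big(\eta_{j,\varepsilon}(Y_j(x))W(\psi_{j,x})-\eta'_{j,\varepsilon}(Y_j(x))\big)\,\mu_j(dx).\end{aligned}$$
By (7) and Theorem 4.2, $\delta(F_\varepsilon)\to-\Xi/2$ in $L^2(P_f)$. Also $E\|F_\varepsilon\|^2\to R(f)$, and $R(f)\le\bar R(f)$ by Jensen's inequality.

   The derivative is $\nabla F_\varepsilon=B+\sum_jB_j$, where
$$B_j=\int\psi_{j,x}\otimes\psi_{j,x}\;n_j(dx),\qquad n_j(dx)=2^j\eta'_{j,\varepsilon}(Y_j(x))\,dx .$$
The operator $B$ is an average of orthogonal projections of rank $2^{j_0}$, so $\|B\|_{HS}^2\le2^{j_0}$.

2. *Interaction of levels.* Let $\mathcal D_j$ be the set of dyadic arcs of length $2^{-j}$, and put $a_j^2=\sum_{I\in\mathcal D_j}n_j(I)^2$. For $j\le k$ and $I'\in\mathcal D_k$, let
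$$b_{I'}(x)=\sup_{z\in I'}\langle\psi_{j,x},\psi_{k,z}\rangle^2 .$$
The Cauchy–Schwarz inequality in the Fourier domain gives
$$b_{I'}(x)\le2^{-s(k-j)}\int|\xi|^sd\Lambda\int|\xi|^{-s}d\Lambda=C2^{-s(k-j)}.$$
The Cauchy–Schwarz inequality in space, with the bounded overlap of the supports, gives $\sum_{I'}b_{I'}(x)\le C$. Hence $\sum_{I'}b_{I'}(x)^2\le C2^{-s(k-j)}$. Moreover, $b_{I'}(x)=0$ unless $I'$ lies within distance $C2^{-j}$ of $x$. Applying Cauchy–Schwarz first in $I'$ and then in $I\in\mathcal D_j$, we obtain
$$\langle B_j,B_k\rangle_{HS}\le\int\sum_{I'}b_{I'}(x)\,n_k(I')\,n_j(dx)\le C2^{-s(k-j)/2}a_ja_k .$$
Therefore $\|\sum_jB_j\|_{HS}^2\le C\sum_ja_j^2$.

3. *A single level.* For $z\ne x$, the conditional law of $Y_j(z)$ given $Y_j(x)$ is normal with variance $1-\rho_j(x,z)^2$. So
$$E\big[\eta'_{j,\varepsilon}(Y_j(z))\mid Y_j(x)\big]\le1+t_j\big(1-\rho_j(x,z)^2\big)^{-1/2}.$$
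By (3), $(1-\Psi^2)^{-1/2}$ is integrable on $[-1,1]$. It follows that $E\,n_j(I)^2\le C(1+t_j)E\,n_j(I)$ for $I\in\mathcal D_j$. With (4) and (15) we get, as $\varepsilon\to0$,
$$E_f\Xi^2\le C\Big(\bar R(f)+2^{j_0}+(1+t_*)\sum_j2^j\int E[Z\eta_j(\theta_j(x)+Z)]\,dx\Big). \tag{16}$$

4. *Comparison with the risk.* Let $K=\{|\theta+Z|>t_j\}$, $\alpha=E[Z^21_K]$ and $\beta=\theta^2P(K^c)$. Then
$$E(\eta_j(\theta+Z)-\theta)^2=\alpha+\beta,\qquad E[Z\eta_j(\theta+Z)]=\alpha+\theta E[Z1_K].$$
If $P(K)\le1/2$, then $|\theta E[Z1_K]|\le\sqrt{\alpha\beta}$. If $P(K)>1/2$, then $\alpha$ is bounded below by a positive absolute constant, and $|\theta E[Z1_K]|=|\theta E[Z1_{K^c}]|\le\sqrt\beta$. In both cases $E[Z\eta_j(\theta+Z)]\le C(\alpha+\beta)$. Finally, Bessel's inequality in each shifted basis gives
$$\bar R(f)\ge2^{j_0}+\sum_j2^j\int E\big(\eta_j(\theta_j(x)+Z)-\theta_j(x)\big)^2dx .$$
The theorem now follows from (16). $\square$

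## 7 Concluding remarks

Our positive results need uncountably many shifts. For sampled data and integer shifts, the measures $\nu$ in the proof of Theorem 4.1 are carried by finitely many hyperplanes, so no exactly unbiased estimate exists. We have not studied the error of discrete approximations to (7). For $s<1$ and a nonatomic $\mu$ of infinite energy, we have ruled out finite variance, but we have characterized existence only through Theorem 4.1.

The classification also shows that two kinds of smoothness compete. The smoothness estimates in space of [3] improve with the regularity of the wavelet. An unbiased risk estimate of finite variance for hard-thresholding, on the other hand, requires a wavelet whose Sobolev exponent is less than 1.
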